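\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E^*}
\newcommand{\PP}{\mathbb P^*}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\pstar}{\mathcal P^*}
\newcommand{\one}{\mathbf 1}

\title{Non-Bayesian Social Learning on Random Digraphs:\\ A Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Parasnis, Franceschetti and Touri on non-Bayesian social learning. It concerns random networks in Class $\pstar$ that are independent over time and of the signals, and in which a positive prior on the true state eventually reaches every agent. The theorem has two cases. The first gives weak merging to the truth when self-confidences are bounded away from zero. We prove it as stated, using one supermartingale and a one-step variance inequality. The second asserts that recurring $\gamma$-epochs suffice for weak merging and for learning an identifiable state. We show that this is false, even with deterministic doubly stochastic weights and independent signals. The same short proof establishes the second case under one more requirement: an agent who must be self-confident at some instant of an epoch is also self-confident, in realization or in expectation, at the next instant. We also give three conditions on the weights or the signals, under each of which the original epoch assumption suffices.
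\end{abstract}

\section{INTRODUCTION}

People form opinions partly from their own experience and partly from the opinions of others. A standard model of this process, due to Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi~\cite{JMST}, adds private signals to DeGroot's averaging rule~\cite{DeGroot}. In each round, an agent applies Bayes' rule to her newest signal and averages the result with the beliefs of her neighbors. The weight on her own posterior is her \emph{self-confidence}. On a fixed strongly connected network with positive self-confidences, everyone learns an identifiable true state, provided that someone initially considers it possible.

Parasnis, Franceschetti and Touri~\cite{PFT} carried this model over to random networks that may be poorly connected for arbitrarily long periods. Under the standing assumptions recalled in Section~\ref{sec:main}, their Theorem~1 makes two claims. If self-confidences are bounded away from zero (the \emph{strong feedback} case), then all forecasts become correct. If certain intervals of good connectivity called $\gamma$-epochs keep occurring (the \emph{epoch} case), then all forecasts become correct and an identifiable state is learned. Their derivation uses eight lemmas, three submartingales and an induction on the forecast horizon.

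The aim of this paper is a simpler proof. The theorem cannot be proved in its full stated generality, however, because the epoch case is false. Our contributions are the following.
\begin{enumerate}
\item \textbf{\textit{A Short Proof:}} Theorem~\ref{thm:main} contains the strong feedback case exactly as stated in~\cite{PFT}. It contains the epoch case under the added requirement that the self-confidence demanded in an epoch lasts for one more step. The proof has two short lemmas and no induction on the horizon.
\item \textbf{\textit{Counterexamples to the Original Statement:}} Theorem~\ref{thm:counter} gives two four-agent systems that satisfy every assumption of~\cite{PFT} but violate its conclusions. The first has correlated signals and can be checked in a few lines. The second has independent signals.
\item \textbf{\textit{Cases Needing No Change to the Epochs:}} The original epoch assumption suffices if the expected self-confidences are bounded away from zero, or if no agent's true signal distribution is a mixture of those she can distinguish from it. It also suffices if the signal vector has full support and the nonzero self-confidences are bounded away from zero.
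\end{enumerate}

\textit{Related works:} The closest arguments are those of~\cite{PFT} and, for fixed networks, those of Molavi and Jadbabaie~\cite{MJ} and of~\cite{JMST}. We keep three of their ideas. The logarithmic potential comes from~\cite{JMST}, and its weighting by an absolute probability sequence comes from~\cite{PFT}. Tracing beliefs back to the start of an epoch, and then identifying a limit along these starting times, is also from~\cite{PFT}. Extracting information about today's two-step forecast from tomorrow's one-step forecast is the first step of the induction in~\cite{MJ}.

The earlier proofs continue this induction to all horizons, and only then rule out false states, for instance by means of a long signal sequence that is most likely under the truth~\cite[Theorem 5]{MJ}. Our simplification is that the first step already controls a variance, and this variance bounds the belief in each false state directly. The proof is therefore shorter on fixed networks as well.

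Among other works on time-varying weights, \cite{UJ} studies when learning survives increasing self-confidence, and \cite{ORC} treats rules that aggregate before applying Bayes' rule on a fixed graph. We are not aware of an earlier counterexample to the theorem of~\cite{PFT}. All references to that paper are to its arXiv version.

Sections~\ref{sec:model} and~\ref{sec:pstar} recall the model and Class $\pstar$. Section~\ref{sec:main} states and proves the two theorems, Section~\ref{sec:apps} draws consequences, and Section~\ref{sec:end} concludes. The appendix contains one estimate, needed only for the second counterexample.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $I$ for the identity matrix and $\|\cdot\|$ for the Euclidean norm. Vectors are compared entry by entry. A \emph{chain} is a sequence $\{A(t)\}_{t\ge0}$ of row-stochastic matrices, and $A(t:u):=A(t-1)\cdots A(u)$, with $A(u:u):=I$.

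\section{PROBLEM FORMULATION}\label{sec:model}

\subsection{The Non-Bayesian Learning Model}

The model is that of~\cite{PFT}. There are $n$ agents and a finite set $\Theta$ of states, one of which, $\theta^*$, is true. At time $t\ge1$, agent $i$ sees a signal $\omega_{i,t}$ in a finite set $S_i$. In state $\theta$, the vectors $\omega_t\in S:=S_1\times\dots\times S_n$ are i.i.d.\ with law $l(\cdot|\theta)$. Different agents' signals may be correlated. The marginals $l_i(\cdot|\theta)$ are assumed to satisfy
\[
l_0:=\min_{i,s,\theta}l_i(s|\theta)>0 .
\]
We abbreviate $l_i^*:=l_i(\cdot|\theta^*)$, and write $\PP$ and $\E$ for probability and expectation in the true state.

\begin{definition}[\textbf{Self-sufficience and identifiability}]
Let $\Theta_i^*:=\{\theta:l_i(\cdot|\theta)=l_i^*\}$ and $\Theta^*:=\bigcap_i\Theta_i^*$. A set $\mathcal O\subset[n]$ is \emph{observationally self-sufficient} if $\bigcap_{j\in\mathcal O}\Theta_j^*=\Theta^*$. The true state is \emph{identifiable} if $\Theta^*=\{\theta^*\}$.
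\end{definition}

The belief of agent $i$ at time $t$ is a probability measure $\mu_{i,t}$ on $\Theta$, and $\mu_t(\theta)$ is the vector with entries $\mu_{i,t}(\theta)$. The priors $\mu_{i,0}$ are given. The network is a random chain $A(t)=(a_{ij}(t))$, and beliefs evolve by
\begin{equation}\label{eq:update}
\mu_{i,t+1}(\theta)=a_{ii}(t)\frac{l_i(\omega_{i,t+1}|\theta)}{m_{i,t}(\omega_{i,t+1})}\,\mu_{i,t}(\theta)+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(\theta),
\qquad m_{i,t}(s):=\sum_{\theta}l_i(s|\theta)\mu_{i,t}(\theta).
\end{equation}

\subsection{Forecasts and Convergence to the Truth}

The $k$-step forecast of agent $i$ is $m^{(k)}_{i,t}(s_1,\dots,s_k):=\sum_\theta\mu_{i,t}(\theta)\prod_{r=1}^k l_i(s_r|\theta)$.

\begin{definition}[\textbf{Weak merging and asymptotic learning}]
On a given sample path, the beliefs of agent $i$ \emph{weakly merge to the truth} if $m^{(k)}_{i,t}(s_1,\dots,s_k)\to\prod_{r}l_i^*(s_r)$ for all $k$ and all $s_1,\dots,s_k\in S_i$. She \emph{asymptotically learns the truth} if $\mu_{i,t}(\theta^*)\to1$.
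\end{definition}

Every forecast of agent $i$ is within $1-\mu_{i,t}(\Theta_i^*)$ of the true probability. Hence $\mu_{i,t}(\Theta_i^*)\to1$ implies weak merging.

\section{Class $\pstar$ and Strong Feedback}\label{sec:pstar}

We need two definitions from~\cite{Touri}, but none of the associated theory.

\begin{definition}[\textbf{Class $\pstar$}]
A chain of independent random matrices is in \emph{Class $\pstar$} if there are $p^*>0$ and deterministic probability vectors $\pi(t)\ge p^*\one$ with
\[
\pi(t+1)^\top\E[A(t)]=\pi(t)^\top\qquad\text{for all }t\ge0.
\]
The vectors $\pi(t)$ are called an \emph{absolute probability sequence}.
\end{definition}

Every independent doubly stochastic chain is in Class $\pstar$, with $\pi(t)=\one/n$.

\begin{definition}[\textbf{Strong feedback property}]
A chain has the \emph{strong feedback property} if, for some $\delta>0$, we have $a_{ii}(t)\ge\delta$ a.s.\ for all $i$ and $t$.
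\end{definition}

\section{The Main Results and their Derivation}\label{sec:main}

The first half of the next definition is Definition~13 of~\cite{PFT}. The second half is our only change to the hypotheses. Put
\[
b_i(t):=\max\{a_{ii}(t),\,\E[a_{ii}(t)]\}.
\]

\begin{definition}[\textbf{$\gamma$-epoch and sustained $\gamma$-epoch}]\label{def:epoch}
Let $\gamma>0$. An interval $[t_s,t_f]$ with integer endpoints $1\le t_s<t_f$ is a \emph{$\gamma$-epoch} if every agent $i$ has an observationally self-sufficient set $\mathcal O_i$ such that, for each $j\in\mathcal O_i$, some $t\in\{t_s+1,\dots,t_f\}$ satisfies
\[
(A(t:t_s))_{ji}\ge\gamma\qquad\text{and}\qquad a_{jj}(t)\ge\gamma .
\]
The epoch is \emph{sustained} if these sets and times can be chosen so that also $b_j(t+1)\ge\gamma$.
\end{definition}

Assumptions I--VI below are those of~\cite{PFT}.
\begin{enumerate}
\item[I] \textbf{(Recurring $\gamma$-epochs).} There are $\gamma>0$, $B\in\N$ and times $t_1<t_2<\cdots$ with $t_{2k}-t_{2k-1}\le B$ and
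\[
\sum_k\PP\big([t_{2k-1},t_{2k}]\text{ is a $\gamma$-epoch}\big)=\infty .
\]
\item[I$'$] \textbf{(Recurring sustained $\gamma$-epochs).} The same holds with ``sustained $\gamma$-epoch'' in place of ``$\gamma$-epoch''.
\item[II] \textbf{(Positive prior).} $\mu_{1,0}(\theta^*)>0$.
\item[III] \textbf{(Initial connectivity).} Some a.s.\ finite random time $T$ satisfies $\E[\log(A(T:0))_{i1}]>-\infty$ for all $i$.
\item[IV] \textbf{(Class $\pstar$).} The chain $\{A(t)\}$ is in Class $\pstar$.
\item[V] \textbf{(Independent chain).} The matrices $A(t)$ are independent.
\item[VI] \textbf{(Independence of signals and network).} The sequence $\{A(t)\}$ is independent of $\{\omega_t\}$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let Assumptions II--VI hold.
\begin{enumerate}
\item[(i)] If the chain has the strong feedback property or satisfies Assumption I\,$'$, then the beliefs of all agents weakly merge to the truth a.s.
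\item[(ii)] If Assumption I\,$'$ holds and $\theta^*$ is identifiable, then all agents asymptotically learn the truth a.s.
\end{enumerate}
\end{theorem}

Theorem~1 of~\cite{PFT} is this statement with I in place of I$'$. The two assumptions are equivalent under strong feedback (see Corollary~\ref{cor:mean}). In general, replacing I$'$ by I makes both parts false.

\begin{theorem}\label{thm:counter}
Let $\varepsilon>0$. There are two systems, each with four agents, three states, an identifiable true state and a deterministic doubly stochastic chain, that satisfy Assumptions I--VI and behave as follows.
\begin{enumerate}
\item[(i)] In the first, signals are correlated across agents, and a.s.\ $\mu_{i,t}(\theta^*)=1/2$ for all $i$ and $t$.
\item[(ii)] In the second, signals are independent across agents, and with probability at least $1-\varepsilon$ we have $\mu_{i,t}(\theta^*)\le3/4$ for all $i$ and $t$.
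\end{enumerate}
On these events, no agent learns the truth and no agent's beliefs weakly merge to it.
\end{theorem}

\subsection*{One Supermartingale and One Variance Inequality}

We use three textbook facts. A nonnegative supermartingale converges a.s.\ to a finite limit. If the probabilities of independent events have infinite sum, then a.s.\ infinitely many of them occur. Relative entropy satisfies Pinsker's inequality, $D(p\|q)\ge2(p(s)-q(s))^2$ for every $s$.

Let $\F_t:=\sigma(A(0),\dots,A(t-1),\omega_1,\dots,\omega_t)$ and $\B_t:=\sigma(\F_t,A(t))$. The beliefs at time $t$ are $\F_t$-measurable. By Assumptions V and VI, $\F_t$, $A(t)$ and $\omega_{t+1}$ are independent.

\medskip\noindent\textbf{\textit{1) Reduction to Positive Beliefs:}} The likelihood ratio in~\eqref{eq:update} is at least $l_0$, and $l_0\le 1$. Hence $\mu_{t+1}(\theta)\ge l_0A(t)\mu_t(\theta)$, and so
\begin{equation}\label{eq:influence}
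\mu_t(\theta)\ge l_0^{\,t-u}A(t:u)\mu_u(\theta)\qquad(t\ge u).
\end{equation}
Assumption III forces $(A(T:0))_{i1}>0$ a.s., so by Assumption II every entry of $\mu_T(\theta^*)$ is positive a.s. Thus the countably many events $\{\mu_u(\theta^*)\ge\one/k\}\in\F_u$, with $u\ge0$ and $k\ge1$, cover almost all paths. It suffices to prove the theorem conditionally on each such event of positive probability.

This conditioning changes neither the law of $\{(A(t),\omega_{t+1})\}_{t\ge u}$ nor its independence of $\F_u$. In Lemmas~\ref{lem:potential} and~\ref{lem:variance}, and wherever they are applied, we therefore work under such a conditional measure and consider only $t\ge u$. Define
\[
x_{i,t}:=\mu_{i,t}(\Theta^*),\qquad V_t:=-\sum_i\pi_i(t)\log x_{i,t},\qquad e_{i,t}(s):=m_{i,t}(s)-l_i^*(s).
\]
By~\eqref{eq:influence}, $x_{i,t}\ge l_0^{\,t-u}/k$, so each $V_t$ is nonnegative and bounded. Since $\pi_i(t)\ge p^*$,
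\begin{equation}\label{eq:xV}
x_{i,t}\ge\exp(-V_t/p^*).
\end{equation}

\noindent\textbf{\textit{2) One-Step Forecasts:}} The forecast errors of self-confident agents drive $V_t$ down.

\begin{lemma}\label{lem:potential}
The sequence $V_t$ converges a.s.\ to a finite limit, and $\sum_t\E[b_i(t)e_{i,t}(s)^2]<\infty$ for all $i$ and $s\in S_i$.
\end{lemma}

\begin{proof}
Sum~\eqref{eq:update} over $\theta\in\Theta^*$ and use the concavity of the logarithm:
\[
\log x_{i,t+1}\ge\sum_{j=1}^n a_{ij}(t)\log x_{j,t}+a_{ii}(t)\log\frac{l_i^*(\omega_{i,t+1})}{m_{i,t}(\omega_{i,t+1})}.
\]
Multiply by $-\pi_i(t+1)$, sum over $i$ and condition on $\F_t$. By independence and Assumption IV,
\[
\E[V_{t+1}\mid\F_t]\le V_t-p^*\sum_i\E[a_{ii}(t)]\,D(l_i^*\|m_{i,t}).
\]
So $V_t$ is a nonnegative supermartingale, and it converges. Taking expectations, telescoping and applying Pinsker's inequality gives $\sum_t\E[a_{ii}(t)]\,\E[e_{i,t}(s)^2]<\infty$. Finally, $b_i(t)$ is independent of $e_{i,t}(s)$ and has mean at most $2\E[a_{ii}(t)]$.
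\end{proof}

\noindent\textbf{\textit{3) From Forecasts to Beliefs:}} If a self-confident agent is unsure of her signal distribution, then her next forecast depends on her next signal. It cannot be accurate for every value of that signal.

\begin{lemma}\label{lem:variance}
If $\theta\notin\Theta_i^*$, then $a_{ii}(t)\,b_i(t+1)\,\mu_{i,t}(\theta)\to0$ a.s.
\end{lemma}

\begin{proof}
Choose $s\in S_i$ with $\Delta:=l_i(s|\theta)-l_i^*(s)\ne0$. Let $v_t$ be the variance of $l_i(s|\cdot)$ under $\mu_{i,t}$. Then
\begin{equation}\label{eq:var}
v_t=\frac12\sum_{\theta',\theta''}\mu_{i,t}(\theta')\mu_{i,t}(\theta'')\big(l_i(s|\theta')-l_i(s|\theta'')\big)^2\ge\Delta^2x_{i,t}\,\mu_{i,t}(\theta).
\end{equation}
Put $h(s'):=m^{(2)}_{i,t}(s',s)/m_{i,t}(s')$. Multiplying~\eqref{eq:update} by the likelihood of $s$ and summing over states gives
\[
e_{i,t+1}(s)=a_{ii}(t)\,h(\omega_{i,t+1})+(\text{a $\B_t$-measurable term}).
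\]
Now $h(s)=m_{i,t}(s)+v_t/m_{i,t}(s)\ge m_{i,t}(s)+v_t$. On the other hand, $\sum_{s'}m_{i,t}(s')h(s')=m_{i,t}(s)$, so $h(s')\le m_{i,t}(s)$ for some $s'$. Given $\B_t$, two of the possible values of $e_{i,t+1}(s)$ therefore differ by at least $a_{ii}(t)v_t$. Each has probability at least $l_0$, and one has absolute value at least $a_{ii}(t)v_t/2$. Hence
\begin{equation}\label{eq:key}
\E[e_{i,t+1}(s)^2\mid\B_t]\ge\frac{l_0}{4}\,a_{ii}(t)^2v_t^2 .
\end{equation}
Since $b_i(t+1)$ is independent of $\F_{t+1}\supset\B_t$, Lemma~\ref{lem:potential} yields
\[
\frac{l_0}{4}\sum_t\E\big[b_i(t+1)a_{ii}(t)^2v_t^2\big]\le\sum_t\E\big[b_i(t+1)e_{i,t+1}(s)^2\big]<\infty .
\]
As $b_i(t+1)\le1$, it follows that $a_{ii}(t)b_i(t+1)v_t\to0$ a.s. By~\eqref{eq:xV} and Lemma~\ref{lem:potential}, $\inf_t x_{i,t}>0$ a.s., so~\eqref{eq:var} completes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

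Under strong feedback, $a_{ii}(t)b_i(t+1)\ge\delta^2$. Lemma~\ref{lem:variance} then gives $\mu_{i,t}(\Theta_i^*)\to1$ a.s., and weak merging follows.

Now let Assumption I$'$ hold, and let $D_k$ be the event that $[t_{2k-1},t_{2k}]$ is a sustained $\gamma$-epoch. It depends only on $A(t_{2k-1}),\dots,A(t_{2k}+1)$. Discard the finitely many $k$ with $t_{2k-1}<u$. The events with even $k$ are independent, as are those with odd $k$, and the probabilities in one of these families have infinite sum. So a.s.\ infinitely many $D_k$ occur.

Fix $i$ and $\theta\notin\Theta^*$. When $D_k$ occurs, some $j\in\mathcal O_i$ has $\theta\notin\Theta_j^*$. At the corresponding time $t$ in Definition~\ref{def:epoch}, \eqref{eq:influence} gives
\begin{equation}\label{eq:epoch}
\gamma^3l_0^B\,\mu_{i,t_{2k-1}}(\theta)\le a_{jj}(t)\,b_j(t+1)\,\mu_{j,t}(\theta).
\end{equation}
By Lemma~\ref{lem:variance}, the right side tends to $0$ along these $k$. Since $i$ and $\theta\notin\Theta^*$ were arbitrary, $V_{t_{2k-1}}\to0$ along these $k$. But $V_t$ converges, so $V_t\to0$, and~\eqref{eq:xV} gives $\mu_{i,t}(\Theta^*)\to1$ a.s.\ for every $i$. This implies weak merging, and it is asymptotic learning when $\Theta^*=\{\theta^*\}$. \qed

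\begin{remark}
Assumptions II and III were used only to ensure that, a.s., all agents give $\theta^*$ positive belief at some common time. The integrability in Assumption III is not needed.
\end{remark}

\subsection*{Proof of Theorem~\ref{thm:counter}}

Both systems have $n=4$, $\Theta=\{-1,0,1\}$, $\theta^*=0$, $S_i=\{-1,1\}$ and
\[
l_i(s|\theta)=\frac{2+s\theta}{4},\qquad \mu_{i,0}(0)=\frac12,\qquad\mu_{i,0}(\pm1)=\frac14 .
\]
Thus $\theta^*$ is identifiable, each single agent is observationally self-sufficient, and Assumption II holds. The chains will be deterministic and doubly stochastic, so Assumptions IV--VI hold too. We have $x_{i,t}=\mu_{i,t}(0)$ and
\[
m^{(2)}_{i,t}(1,-1)=\frac{3+x_{i,t}}{16},
\]
while the true probability of these two signals is $1/4$. So the bound $x_{i,t}\le3/4$ for all $t$ excludes weak merging as well as learning.

Describe a belief $\mu$ by $x=\mu(0)$ and $d=\mu(1)-\mu(-1)$. After a signal $s$, Bayes' rule gives
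\begin{equation}\label{eq:bayes}
x'=\frac{2x}{2+sd},\qquad d'=\frac{2d+s(1-x)}{2+sd}=(1-\kappa)d+2\kappa s,\qquad\text{where }\kappa:=\frac{1-x-d^2}{4-d^2}.
\end{equation}
A matrix with zero diagonal averages these coordinates without using any signal. Let $H:=(\one\one^\top-I)/3$, of size $4\times4$.

\medskip\noindent\textit{Proof of (i):} In state $0$, let $\omega_t=(\xi_t,-\xi_t,\xi_t,-\xi_t)$, where the $\xi_t$ are independent fair signs. In the other states, let the agents' signals be independent. Take $A(0)=H$, $A(t)=I$ for odd $t$, and $A(t)=M$ for even $t\ge2$, where
\[
M:=\frac12\begin{pmatrix}0&0&1&1\\0&0&1&1\\1&1&0&0\\1&1&0&0\end{pmatrix}.
\]
All entries of $A(3:0)=MH$ are positive, so Assumption III holds. For each $i$, some $j$ has $M_{ji}=1/2$, and $a_{jj}(2k+1)=1$. Hence $[2k,2k+1]$ is a $\frac12$-epoch for every $k\ge1$, and Assumption I holds.

Every agent starts at $(x,d)=(1/2,0)$, and $H$ leaves her there. By~\eqref{eq:bayes}, the step $I$ moves an agent with signal $s$ to $(1/2,s/4)$. The step $M$ averages two agents with opposite signals, which returns everyone to $(1/2,0)$. This cycle repeats forever, so $x_{i,t}=1/2$ for all $i$ and $t$.

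\medskip\noindent\textit{Proof of (ii):} Now let the signals be independent across agents in every state. Agents 3 and 4 will occasionally make a full Bayesian update. When $d$ is near $0$, this changes $d$ but barely changes $x$. The imbalance then leaks slowly to agents 1 and 2, who remove it by many small updates. Their own values of $d$ remain small in mean square, so $x$ again barely changes.

For an integer $r\ge2$, put $w=r^{-4}$ and $\eta=r^{-6}$, and define
\[
Q:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
U:=\begin{pmatrix}Q&0\\0&I\end{pmatrix},\qquad
C_r:=\begin{pmatrix}wI+(1-w-\eta)Q&\eta I\\ \eta I&(1-\eta)Q\end{pmatrix}.
\]
\emph{Stage $r$} consists of $H$, then $U$, then $r^7$ copies of $C_r$. The chain runs through the stages $r=r_0,2r_0,4r_0,\dots$, where $r_0$ is a large integer.

For every $i$, some $j\in\{3,4\}$ has $H_{ji}=1/3$ and $U_{jj}=1$. So $[t,t+1]$ is a $\frac13$-epoch whenever a stage starts at $t\ge1$, and Assumption I holds. For $t\ge1$, the entries of the first column of $A(t:0)$ sum to $1$ and are at most $1/3$. The second occurrence of $H$ therefore makes them all positive, and Assumption III holds.

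Let $\tau$ be the first time at which some $x_{i,t}$ lies outside $[1/4,3/4]$, and let $Z_t:=\sum_i(x_{i,t}-1/2)^2$. In~\eqref{eq:bayes} we have $|x'-x|\le|d|$, and the mean of $x'-x$ over a fair sign $s$ is $xd^2/(4-d^2)\in[0,d^2]$. The vector $x_{t+1}-\one/2$ equals $A(t)(x_t-\one/2)$ plus the vector with entries $a_{ii}(t)(x'_{i,t}-x_{i,t})$. The first summand has squared norm at most $Z_t$, because $A(t)$ is doubly stochastic, and its entries lie in $[-1/2,1/2]$. Expanding the square gives
\[
\E[Z_{t+1}\mid\F_t]\le Z_t+2\sum_ia_{ii}(t)d_{i,t}^2 .
\]
Since $Z_0=0$, and $Z_\tau\ge1/16$ when $\tau<\infty$, stopping at $\tau$ yields
\begin{equation}\label{eq:cost}
\PP(\tau<\infty)\le32\,\Gamma,\qquad\text{where }\Gamma:=\sum_{t\ge0}\sum_ia_{ii}(t)\,\E\big[d_{i,t}^2\,1_{\{\tau>t\}}\big].
\end{equation}
Lemma~\ref{lem:cost} in the appendix shows that $\Gamma\to0$ as $r_0\to\infty$. For large $r_0$, we thus have $\PP(\tau<\infty)\le\varepsilon$. \qed

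\begin{remark}
The gap in~\cite{PFT} is in the induction step of its Lemma~1. That step applies the inductive hypothesis to a forecast error at time $t+1$ multiplied by $a_{ii}(t)$. The hypothesis controls this error only when it is multiplied by $a_{ii}(t+1)$. The shift is harmless under strong feedback, but in system (i) the lemma itself fails for two-step forecasts.

The same cancellation contradicts Corollary~3 of~\cite{PFT}, on the diffusion rule, in which agents average one another's posteriors. Take agents 1 and 2 of system (i), with all weights equal to $1/2$. Their beliefs never change.
\end{remark}

\section{APPLICATIONS}\label{sec:apps}

We now give three settings in which the original Assumption I suffices. In each we show that $\mu_{i,t}(\Theta^*)\to1$ a.s.\ for all $i$. This gives weak merging and, for identifiable $\theta^*$, asymptotic learning.

\subsection{Learning with Self-Confidence in Expectation}

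\begin{corollary}\label{cor:mean}
Let Assumptions I--VI hold, and suppose $\delta:=\inf_{i,t}\E[a_{ii}(t)]>0$. Then Assumption I\,$'$ holds, and $\mu_{i,t}(\Theta^*)\to1$ a.s.\ for all $i$.
\end{corollary}

\begin{proof}
Every $\gamma$-epoch is a sustained $\min\{\gamma,\delta\}$-epoch, so the proof of Theorem~\ref{thm:main} applies.
\end{proof}

In particular, both parts of Theorem~1 of~\cite{PFT} hold as stated for all chains with strong feedback. These include the uniformly strongly connected chains, for which it is invoked in the consensus theorem of that paper.

\subsection{Learning when the Truth is Not a Mixture}

Sustained epochs were needed only because of the factor $b_j(t+1)$ in~\eqref{eq:epoch}. The proof of Theorem~\ref{thm:main} therefore works under Assumption I, with this factor deleted and $\gamma^2$ in place of $\gamma^3$, whenever
\begin{equation}\label{eq:enough}
a_{ii}(t)\mu_{i,t}(\theta)\to0\quad\text{a.s.\ for all $i$ and all }\theta\notin\Theta_i^* .
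\end{equation}
The next hypothesis is a convex form of the revealing-signal condition of~\cite{JST}. We claim no novelty for the hypothesis itself; see also the treatment of arithmetic averaging in~\cite{MBS}. It always holds when $|\Theta|=2$.

\begin{corollary}
Let Assumptions I--VI hold. Suppose that, for each $i$, the distribution $l_i^*$ is outside the convex hull $\mathcal K_i$ of $\{l_i(\cdot|\theta):\theta\notin\Theta_i^*\}$. Then $\mu_{i,t}(\Theta^*)\to1$ a.s.\ for all $i$.
\end{corollary}

\begin{proof}
If $\Theta_i^*\ne\Theta$, then $e_{i,t}=\mu_{i,t}(\Theta\setminus\Theta_i^*)\,(q-l_i^*)$ for some $q\in\mathcal K_i$. The compact set $\mathcal K_i$ is at positive distance from $l_i^*$, and $a_{ii}(t)\|e_{i,t}\|\to0$ a.s.\ by Lemma~\ref{lem:potential}. This proves~\eqref{eq:enough}.
\end{proof}

\subsection{Learning with Intermittent Observations}

Next we consider agents who, at each step, either ignore their signal or give it substantial weight.

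\begin{corollary}\label{cor:gap}
Let Assumptions I--VI hold. Suppose that $l(s|\theta^*)>0$ for every $s\in S$, and that for some $\delta>0$ every $a_{ii}(t)$ lies in $\{0\}\cup[\delta,1]$ a.s. Then $\mu_{i,t}(\Theta^*)\to1$ a.s.\ for all $i$.
\end{corollary}

\begin{proof}
Fix $\theta$, let $X_t:=\pi(t)^\top\mu_t(\theta)\in[0,1]$, and define
\[
\rho_{i,t}(s):=a_{ii}(t)\mu_{i,t}(\theta)\Big(\frac{l_i(s|\theta)}{m_{i,t}(s)}-1\Big),\qquad
R_t:=\max_{i,s}|\rho_{i,t}(s)|,\qquad
\beta_t:=\sum_{i:\,a_{ii}(t)>0}\ \sum_{s\in S_i}|e_{i,t}(s)| .
\]
Since $a_{ii}(t)>0$ implies $b_i(t)\ge\delta$, Lemma~\ref{lem:potential} gives $\sum_t\E[\beta_t^2]<\infty$. By~\eqref{eq:update},
\[
X_{t+1}=\pi(t+1)^\top A(t)\mu_t(\theta)+\sum_i\pi_i(t+1)\rho_{i,t}(\omega_{i,t+1}),
\]
and the first term has conditional mean $X_t$ given $\F_t$.

The identity $\sum_sm_{i,t}(s)\rho_{i,t}(s)=0$ has two consequences. First, $\sum_sl_i^*(s)\rho_{i,t}(s)=-\sum_se_{i,t}(s)\rho_{i,t}(s)$, so
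\[
\big|\E[X_{t+1}-X_t\mid\F_t]\big|\le\E[R_t\beta_t\mid\F_t].
\]
Second, for an agent $i$ attaining $R_t$, two values of $\rho_{i,t}$ differ by at least $R_t$. Changing only her signal can thus change $X_{t+1}$ by at least $p^*R_t$. As in~\eqref{eq:key}, we get $\E[(X_{t+1}-X_t)^2\mid\B_t]\ge2\alpha R_t^2$, where $\alpha:=(p^*)^2\min_{s\in S}l(s|\theta^*)/8>0$. Therefore
\[
\E[X_{t+1}^2]-\E[X_t^2]\ge2\alpha\E[R_t^2]-2\E[R_t\beta_t]\ge\alpha\E[R_t^2]-\alpha^{-1}\E[\beta_t^2].
\]
Telescoping gives $\sum_t\E[R_t^2]<\infty$. Hence $a_{ii}(t)\mu_{i,t}(\theta)\,|l_i(s|\theta)-l_i^*(s)|\le R_t+\beta_t\to0$ a.s.\ for all $i$ and $s$, which proves~\eqref{eq:enough}.
\end{proof}

Neither added hypothesis of Corollary~\ref{cor:gap} can be dropped. System (i) of Theorem~\ref{thm:counter} violates only the first, and system (ii) violates only the second.

We end with a family of networks for which Assumption I$'$ is necessary as well as sufficient.

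\begin{example}
In system (i), replace each $A(2k)$, $k\ge2$, by $I$ with probability $\varepsilon_k\in[0,1)$, independently of everything else. Assumptions I--VI hold for every choice of the $\varepsilon_k$. The $\frac12$-epoch $[2k,2k+1]$ is sustained whenever $A(2k+2)=I$. So if $\sum_k\varepsilon_k=\infty$, then Assumption I$'$ holds and all agents learn the truth a.s. If $\sum_k\varepsilon_k<\infty$, then with probability $\prod_k(1-\varepsilon_k)>0$ no replacement occurs and nobody learns.
\end{example}

\section{CONCLUSIONS AND FUTURE DIRECTIONS}\label{sec:end}

The variance inequality~\eqref{eq:key} replaces the analysis of long forecasts in earlier proofs of non-Bayesian learning. Together with one supermartingale, it proves the strong feedback case of the theorem of~\cite{PFT} as stated, and the epoch case when the epochs are sustained. Without an added hypothesis, the epoch case is false.

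Assumption I$'$ is sufficient, but we do not claim that it is necessary in general. It would be interesting to determine, for independent signals, exactly how many steps of small positive self-confidence can separate the epochs before learning fails.

\section*{Appendix: A Relevant Lemma}

\begin{lemma}\label{lem:cost}
In system (ii) of Theorem~\ref{thm:counter}, the quantity $\Gamma$ in~\eqref{eq:cost} is $O(1/r_0)$ as $r_0\to\infty$.
\end{lemma}

\begin{proof}
Let $c:=1/25$ and $K:=(2+c)/c^2$. Since $|d|\le1-x$, the coefficient in~\eqref{eq:bayes} satisfies $x(1-x)/4\le\kappa\le1/4$. So before time $\tau$, every agent $i$ has $\kappa_i\in[c,1/4]$. Put
\[
y_t:=(d_{1,t},d_{2,t})^\top,\quad z_t:=(d_{3,t},d_{4,t})^\top,\quad
f_t:=\E\big[\|y_t\|^2 1_{\{\tau>t\}}\big],\quad g_t:=\E\big[\|z_t\|^2 1_{\{\tau>t\}}\big].
\]
When $A(t)=C_r$, equations~\eqref{eq:update} and~\eqref{eq:bayes} give
\begin{align*}
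y_{t+1}&=\big[w\operatorname{diag}(1-\kappa_1,1-\kappa_2)+(1-w-\eta)Q\big]y_t+\eta z_t+2w\,(\kappa_1\omega_{1,t+1},\,\kappa_2\omega_{2,t+1})^\top,\\
z_{t+1}&=(1-\eta)Qz_t+\eta y_t .
\end{align*}
On $\{\tau>t\}$, the matrix in brackets has operator norm at most $1-cw$. The last term of the first line has conditional mean zero and squared norm at most $w^2$. By convexity, and because $\eta^2=w^3$ and $\|z_t\|^2\le2$,
\[
\big((1-cw)\|y_t\|+\eta\|z_t\|\big)^2\le(1-cw)\|y_t\|^2+\frac{\eta^2}{cw}\|z_t\|^2\le(1-cw)\|y_t\|^2+\frac{2w^2}{c}.
\]
Using convexity for $z_{t+1}$ as well, we obtain
\begin{equation}\label{eq:rec}
f_{t+1}\le(1-cw)f_t+cKw^2,\qquad g_{t+1}\le(1-\eta)g_t+\eta f_t .
\end{equation}

We claim that, if $r_0$ is large, then $f+g\le48Kw$ at the start of each stage $r$, where $w=r^{-4}$. At the start of the first stage, $f=g=0$. Suppose the bound holds at the start of stage $r$. The step $H$ does not increase $f+g$. The step $U$ does not increase $f$, and it leaves $g\le2$. By~\eqref{eq:rec}, after $k$ of the steps $C_r$,
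\begin{equation}\label{eq:f}
f\le Kw+48Kw(1-cw)^k .
\end{equation}
Insert this in the recursion for $g$ and sum the geometric series. After all $r^7$ steps,
\[
f\le Kw+48Kw\,e^{-cr^3},\qquad g\le2e^{-r}+Kw+48K\eta/c .
\]
The two bounds add up to $2Kw+o(w)$ as $r\to\infty$. For all $r\ge r_0$ with $r_0$ large, this is at most $3Kw=48K(2r)^{-4}$, which proves the claim.

It remains to add up the terms of $\Gamma$. In stage $r$, the step $H$ contributes nothing, and the step $U$ contributes at most $48Kw$ by the claim. By~\eqref{eq:f}, the steps $C_r$ contribute at most $r^7\cdot w\cdot49Kw=49K/r$. The stage therefore contributes at most $97K/r$. Summing over $r=r_0,2r_0,4r_0,\dots$ gives $\Gamma\le194K/r_0$.
\end{proof}

\end{document}
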